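# FAIRLY EXPLAINING COUNT FEATURES: THE COST OF ONE RARE EVENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An explanation of a monotonic model should give a more serious event at least as much weight per occurrence as a less serious one. The baseline Shapley value fails this requirement. The monotonic Shapley value meets it with $m$ model evaluations for $m$ features, but only for models that obey a ranking supplied in advance. Can this restriction be removed at a similar cost? We show that it cannot when the features are integer counts. Consider linear, complete methods that preserve average individual monotonicity and average strong pairwise monotonicity for every model. If the counts $x_1,\dots,x_m$ are positive and one of them equals 1, every such method depends on at least $c_m\sqrt{(x_1+\dots+x_m)\,x_1\cdots x_m}$ model values. For three features, we construct a method that matches this bound up to a constant factor. Thus four evaluations suffice at $(n,n)$, while the optimum at $(1,n,n)$ is $\Theta(n^{3/2})$. If the $j$th smallest count is at most $j$ for every $j<m$, the discrete Aumann–Shapley value is the only such method, and all $\prod_i(x_i+1)$ evaluations are necessary.

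## 1 INTRODUCTION

Many models used in lending and criminal justice take counts as inputs, such as the numbers of late payments of different durations. Domain knowledge makes these models monotonic. An additional event should not lower the predicted risk, and neither should replacing an event by a more serious one.

*Fairly Explaining Monotonic Models: A New Shapley Value* (Anonymous, n.d.) asks whether attributions reflect this knowledge. It shows that the baseline Shapley value (BShap) violates average strong pairwise monotonicity. Integrated Gradients preserves that axiom, but on counts its output depends on how the model is interpolated. The proposed monotonic Shapley value (MShap) avoids both defects and needs only $m$ evaluations. However, MShap must be given a ranking of the features, and its guarantees cover only models that obey the ranking. The guarantees of BShap and Integrated Gradients apply to whatever monotonicity a model happens to have.

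This leads to our question: **How many evaluations does a linear method need to explain count features fairly without being given a ranking?**

We find that a single event can make fairness expensive. If one count equals 1, then at least
$$c_m\sqrt{(x_1+\dots+x_m)\,x_1\cdots x_m}$$
evaluations are needed (Theorem 4.1). The axioms force the evaluation points to fill a constant fraction of the region typically reached by a random walk. For three features the bound is sharp, because the tails of the discrete Aumann–Shapley value can be removed while the axioms continue to hold exactly (Theorem 4.2). With enough small counts, the axioms determine the method and no evaluation can be saved (Theorem 5.1). We do not prove that Theorem 4.1 is sharp for four or more features.

**Related Work.** The average monotonicity axioms appear in Chen (2023) and Anonymous (n.d.). The standard method that satisfies them on counts is the discrete Aumann–Shapley value of cost sharing (Moulin, 1995). Sprumont (2005) characterizes it by additivity, dummy, and immunity to merging or splitting. The last axiom compares different problems, whereas our axioms concern one explicand. Wang (1999) and Moulin & Vohra (2003) describe additive methods by random paths and flows, and Lemma 3.4 adapts their description.

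On the computational side, Belahcen & Mussard (2026) compute Aumann–Shapley-type explanations by tabulating a whole grid. Uribarri & Matakos (2026) bound the evaluations needed for exact Shapley values under bounded interaction order. These works fix the attribution rule. Our lower bounds hold for every rule that satisfies the axioms, and we know of no published bound of this kind for count features.

Two of our tools come from other fields. Theorem 4.1 uses the decomposition of Calderón & Zygmund (1952), in the metric setting of Coifman & Weiss (1971). De Philippis & Rindler (2016) use weak-type estimates similarly to rule out concentration of measures. Theorem 5.1 uses the Koszul argument behind the Sylvester-type resultant formulas of Sturmfels & Zelevinsky (1994).

## 2 PRELIMINARIES

### 2.1 ATTRIBUTION

There are $m\ge2$ features. A model is a real function $f$ on a finite box $\mathcal X=[\mathbf 0,\bar{\mathbf x}]\cap\mathbb Z^m$. Using only these values is what implementation invariance requires for discrete features (Anonymous, n.d., Section 2.3).

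The baseline is $\mathbf 0$. The explicand $\mathbf x\in\mathcal X$ has positive entries, and $N=\sum_ix_i$. A method at $\mathbf x$ assigns attributions $\mathbf A(f)\in\mathbb R^m$ to each model. It may use values of $f$ outside $[\mathbf 0,\mathbf x]$.

#### 2.1.1 BASELINE AND MONOTONIC SHAPLEY VALUES

BShap is the Shapley value (Shapley, 1953) of the game $S\mapsto f(\mathbf x_S;\mathbf 0)-f(\mathbf 0)$; see Sundararajan & Najmi (2020). It uses the $2^m$ corners of $[\mathbf 0,\mathbf x]$. We need MShap only for comparison. For two features, with feature 1 ranked first and $f(\mathbf 0)=0$, it gives $\frac{x_2}{N}f(0,N)$ to feature 2 and the rest of $f(\mathbf x)$ to feature 1.

#### 2.1.2 DISCRETE AUMANN–SHAPLEY VALUE

The discrete Aumann–Shapley value (DAS) treats each of the $N$ events as a player. The worth of a coalition is the value of $f-f(\mathbf 0)$ at its vector of counts. A feature receives the sum of the Shapley values of its events.

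### 2.2 INDIVIDUAL AND PAIRWISE MONOTONICITY

Let $\mathbf e_i$ be the $i$th unit vector. The inequalities below are required whenever both points lie in $\mathcal X$.

**Definition 2.1.** *A model is individually monotonic in feature $i$ if $f(\mathbf z+\mathbf e_i)\ge f(\mathbf z)$. It is strongly monotonic in $i$ over $j$ if it is individually monotonic in both and $f(\mathbf z+\mathbf e_i)\ge f(\mathbf z+\mathbf e_j)$.*

Given a ranking of the features, a *strong monotonic game* is a model with $f(\mathbf 0)=0$ that is strongly monotonic in each feature over every later one.

### 2.3 AXIOMS

- **Linearity:** the map $f\mapsto\mathbf A(f)$ is linear.
- **Completeness:** $\sum_iA_i(f)=f(\mathbf x)-f(\mathbf 0)$.
- **Dummy:** $A_i(f)=0$ if $f$ does not depend on feature $i$.
- **Average Individual Monotonicity (AIM):** $A_i(f)\ge0$ if $f$ is individually monotonic in $i$.
- **Average Strong Pairwise Monotonicity (ASPM):** $A_i(f)/x_i\ge A_j(f)/x_j$ if $f$ is strongly monotonic in $i$ over $j$.

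## 3 FAIR METHODS AND THEIR COST

The proofs for this section are in Appendix A.1.

### 3.1 FAIRNESS WITHOUT A RANKING

**Definition 3.1 (Fair Method).** *A method is fair if it satisfies linearity, completeness, AIM, and ASPM on all models.*

Dummy follows by applying AIM to $f$ and $-f$. The next result shows that fairness asks only for one linear method that gives the guarantees of MShap under every ranking.

**Proposition 3.2.** *Let $\mathbf A$ be linear and vanish on constants. If it satisfies completeness, dummy, AIM, and ASPM on the strong monotonic games of every ranking, then it is fair.*

For a linear method, write
$$\frac{A_i(f)}{x_i}=\sum_{\mathbf z\in\mathcal X}P_i(\mathbf z)f(\mathbf z).$$

**Definition 3.3 (Cost).** *The support of a linear method is the set of points at which some $P_i$ is nonzero. We write $\operatorname{cost}(\mathbf x)$ for the smallest support size of a fair method at $\mathbf x$.*

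Changing $f$ at a single support point changes $\mathbf A(f)$. An exact deterministic algorithm must therefore evaluate every support point, even if it is adaptive. A randomized algorithm that is exact with probability $2/3$ must evaluate each one with probability at least $1/3$.

### 3.2 A POLYNOMIAL DESCRIPTION

We identify $P_i$ with the polynomial $\sum_{\mathbf z}P_i(\mathbf z)\mathbf u^{\mathbf z}$ in $\mathbf u=(u_1,\dots,u_m)$. A polynomial is called *nonnegative* if all its coefficients are.

**Lemma 3.4.** *A linear method is fair if and only if there are nonnegative polynomials $M_i$ and $M_{ij}$ such that*
$$\sum_ix_iP_i=\mathbf u^{\mathbf x}-1,\qquad P_i=(u_i-1)M_i,\qquad P_i-P_j=(u_i-u_j)M_{ij}.\tag{1}$$
*The support of a fair method lies in $[\mathbf 0,\mathbf x]$.*

**Lemma 3.5.** *DAS is fair. With $g_j=1-\tau+\tau u_j$, its polynomials are*
$$M_i=\int_0^1\mathbf g^{\mathbf x-\mathbf e_i}\,d\tau,\qquad M_{ij}=\int_0^1\mathbf g^{\mathbf x-\mathbf e_i-\mathbf e_j}\,d\tau.\tag{2}$$
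*For $\mathbf z\in[\mathbf 0,\mathbf x]$ with $0<s=\sum_jz_j<N$,*
$$P_i(\mathbf z)=\Big(\frac{z_i}{x_i}-\frac sN\Big)\prod_j\binom{x_j}{z_j}\int_0^1\tau^{s-1}(1-\tau)^{N-s-1}\,d\tau.\tag{3}$$

**Example 3.6.** At $(n,\dots,n)$, the polynomials $P_i$ of BShap are those of DAS at $(1,\dots,1)$, with each $u_j$ replaced by $u_j^n$. This substitution preserves the form (1). Hence BShap is fair at this explicand, and $\operatorname{cost}(n,\dots,n)\le2^m$ for every $n$.

## 4 ONE RARE EVENT

### 4.1 MOTIVATION

The following picture guides the proofs. By (1), a fair method averages marginal contributions along a random increasing path from $\mathbf 0$ to $\mathbf x$. In Example 3.6 the path makes long straight runs, and the values inside a run cancel.

Now suppose that one feature records a single event. ASPM ties the chance that this event occurs at a point to the chances of nearby steps in every other direction. Early on, when the event has probably not occurred, the path must therefore resemble a random walk with step probabilities proportional to the counts. Such a walk spreads out, and the model must be evaluated wherever the event can occur.

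### 4.2 A LOWER BOUND

**Theorem 4.1.** *For each $m\ge2$ there is $c_m>0$ such that every explicand with $\min_ix_i=1$ satisfies*
$$\operatorname{cost}(\mathbf x)\ge c_m\sqrt{N\,x_1\cdots x_m}.$$

The other counts may have arbitrary relative sizes. The proof, in Appendix A.2, shows that the attribution of the rare feature alone depends on this many values.

### 4.3 A TRUNCATED AUMANN–SHAPLEY VALUE

At $(1,a,b)$, DAS uses $2(a+1)(b+1)$ points. Most of its weight lies near the diagonal, but simply deleting the remaining terms would break the axioms. Instead, we express the off-diagonal weights as finite differences of one potential and cut off that potential. This preserves the identities in (1), and a suitable cutoff also preserves the signs. Appendix A.3 gives the construction.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for all $1\le a\le b$, some fair method at $(1,a,b)$ uses only points $(z_0,z_1,z_2)$ with $|z_1-az_2/b|\le C\sqrt a$. Consequently,*
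$$\operatorname{cost}(1,a,b)=\Theta(b\sqrt a),$$
*with absolute implied constants.*

## 5 SEVERAL RARE EVENTS

With enough small counts, the freedom used in Theorem 4.2 disappears. The proofs for this section are in Appendix A.4.

**Theorem 5.1.** *Suppose that $x_1\le\dots\le x_m$ and $x_j\le j$ for every $j<m$. Then DAS is the only fair method at $\mathbf x$, and*
$$\operatorname{cost}(\mathbf x)=\prod_{i=1}^m(x_i+1).$$

The hypothesis says that the $m-1$ smallest counts form a parking function. The largest count is unrestricted. The next result shows that none of the thresholds $x_j\le j$ can be raised.

**Proposition 5.2.** *Suppose that $r$ counts equal 1, where $0\le r\le m-2$, and that all the others are at least $r+2$. Then there are infinitely many fair methods at $\mathbf x$.*

In particular, with $r$ single events and two further counts $a$ and $b$, the fair method is unique if and only if $\min(a,b)\le r+1$.

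## 6 ANALYTICAL EXAMPLES

**Example 6.1.** The model $f(\mathbf z)=z_2^2$ is a strong monotonic game when feature 2 is ranked first. Given the opposite ranking, MShap returns $(-1,2)$ at $\mathbf x=(1,1)$, so an unused feature receives a negative attribution. Thus MShap is not fair in the sense of Definition 3.1, and our lower bounds do not apply to it.

**Example 6.2.** Consider a borrower with $n$ short and $n$ medium delinquencies. Four evaluations give a fair explanation. After one additional long delinquency, order $n^{3/2}$ evaluations are necessary and sufficient. Table 1 lists this and other cases.

**Table 1.** Numbers of evaluation points, including the baseline.

| Explicand | BShap | Cheapest fair method |
|---|---|---|
| $(n,\dots,n)$ | $2^m$ | at most $2^m$ |
| $(1,n)$ | $4$ | $2(n+1)$ |
| $(1,n,n)$ | $8$ | $\Theta(n^{3/2})$ |
| $(1,n,\dots,n)$ | $2^m$ | between $c_mn^{m/2}$ and $2(n+1)^{m-1}$ |
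| $(1,2,\dots,m-1,n)$, $n\ge m-1$ | $2^m$ | $m!\,(n+1)$ |

## 7 CONCLUSION AND DISCUSSION

The guarantees of MShap cannot be extended to all rankings by a linear method whose number of evaluations depends only on $m$. With one rare event, **the cost of exact fairness grows polynomially with the other counts**, and the exponent grows with the number of features.

Our bounds concern exact attributions of models on integer inputs. We leave open whether Theorem 4.1 is sharp for $m\ge4$, and how it extends when the smallest count exceeds 1. Theorem 5.1 and Proposition 5.2 also leave uniqueness undecided at some explicands.

## A APPENDIX

### A.1 PROOFS FOR FAIR METHODS

*Proof of Proposition 3.2.* Fix a ranking. Its games, with constants added, form the cone on which the differences in Definition 2.1 are nonnegative. This cone has an interior point, namely a linear model with positive, strictly decreasing coefficients. Hence completeness extends to all models.

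The model $z_k$ is a game for any ranking that starts with $k$. Dummy and completeness therefore give $A_i(\ell)/x_i=c_i$ for every linear model $\ell=\sum_kc_kz_k$.

Take a ranking that starts with $i,j$. By Farkas' lemma, $A_i/x_i-A_j/x_j$ is a nonnegative combination of the differences defining its cone. Apply this to $\ell$, with positive coefficients that strictly decrease along the ranking except that $c_i=c_j$. The result is zero, so only differences in direction $\mathbf e_i-\mathbf e_j$ occur. This proves ASPM on all models.

For AIM, apply the same argument to $A_i$, with a ranking that ends with $i$ and coefficients that strictly decrease to $c_i=0$. □

*Proof of Lemma 3.4.* The first identity is completeness. A functional is nonnegative on all functions that are nondecreasing in a lattice direction exactly when, on each line in that direction, its coefficients have sum zero and nonnegative tail sums. By summation by parts, this means that it is a nonnegative combination of differences in that direction. So the second condition is AIM, and the third implies ASPM.

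Conversely, let the method be fair, and let $f$ be nondecreasing in direction $\mathbf e_i-\mathbf e_j$. For large $c$, the model $f+c(z_i+z_j)$ is strongly monotonic in $i$ over $j$. By dummy and completeness, the added term raises both average attributions by $c$. Thus $A_i(f)/x_i\ge A_j(f)/x_j$, which gives the third condition.

Finally, put weight $x_iM_i(\mathbf z)$ on the edge $\mathbf z\to\mathbf z+\mathbf e_i$. By (1), this is a nonnegative unit flow from $\mathbf 0$ to $\mathbf x$ in an acyclic graph. Every edge of positive weight lies on a path from $\mathbf 0$ to $\mathbf x$, and hence in $[\mathbf 0,\mathbf x]$. □

*Proof of Lemma 3.5.* Give the events independent uniform arrival times in $[0,1]$, as in Owen (1972). If an event of feature $i$ arrives at time $\tau$, the counts of earlier events have generating polynomial $\mathbf g^{\mathbf x-\mathbf e_i}$. This gives $M_i$. The identity $(u_i-1)g_j-(u_j-1)g_i=u_i-u_j$ gives $M_{ij}$. Moreover, $\sum_ix_iP_i=\int_0^1\partial_\tau\mathbf g^{\mathbf x}\,d\tau=\mathbf u^{\mathbf x}-1$. Lastly,
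$$M_i(\mathbf z-\mathbf e_i)-M_i(\mathbf z)=\frac1{N!}\prod_j\binom{x_j}{z_j}\Big[\frac{z_i}{x_i}(s-1)!\,(N-s)!-\Big(1-\frac{z_i}{x_i}\Big)s!\,(N-s-1)!\Big],$$
which simplifies to (3). □

### A.2 PROOFS FOR THE LOWER BOUND

Relabel the features as $0,1,\dots,d$, where $d=m-1$, $x_0=1$, and $x_d$ is the largest count. In this subsection $\mathbf z\in\mathbb Z^d$ and $\mathbf u=(u_1,\dots,u_d)$. The positive constants $c,C$ depend only on $d$. Put
$$n=\sum_{i=1}^dx_i,\qquad p_i=\frac{x_i}{n},\qquad S=\sum_{i=1}^dp_iu_i,\qquad G=\sum_{t\ge0}S^t.$$
The *level* of $\mathbf z$ is $t(\mathbf z)=\sum_iz_i$. On level $t$, the coefficients $G(\mathbf z)$ form the law of a multinomial vector $\boldsymbol\xi^t$ with $t$ trials. Norms of polynomials are norms of their coefficient sequences.

For a fair method, Lemma 3.4 lets us write $M_0=Q$ and $M_i=M_i^0+u_0M_i^1$, where $Q,M_i^0,M_i^1$ are nonnegative polynomials in $\mathbf u$. If $Q(\mathbf z)\ne0$, then $A_0$ depends on $f(0,\mathbf z)$ and $f(1,\mathbf z)$.

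**Lemma A.1.** *Every fair method satisfies*
$$n(1-S)Q=1-\prod_{i=1}^du_i^{x_i}-\sum_{i=1}^dx_i(u_i-1)^2M_i^1.\tag{4}$$
*For $0\le t<n$, the coefficients of $nM_i^1$ on level $t$ sum to $(t+1)/(n+1)$.*

*Proof.* Since $P_0=P_i$ when $u_0=u_i$, we have
$$Q=M_i^0+u_iM_i^1.\tag{5}$$
Thus $M_i^0+M_i^1=Q-(u_i-1)M_i^1$. Substituting this into completeness at $u_0=1$ gives (4).

Now set $u_1=\dots=u_d=v$. By (1), all $M_i^1$ become one polynomial $\phi(v)$. Let $Q$ become $q(v)$. The coefficient of $u_0$ in completeness gives $q+n(v-1)\phi=v^n$. Together with (4), this yields $(n+1)(1-v)q=1-v^{n+1}$. The claim follows by expanding $n\phi=(q-v^n)/(1-v)$. □

We next define a distance adapted to the walk. Put
$$\delta(\mathbf z)=\max_{j<d}\frac{|z_j-p_jt(\mathbf z)|}{\sqrt{p_j}},\qquad \|\mathbf z\|_*=\max\{|t(\mathbf z)|^{1/2},\delta(\mathbf z)\},\qquad V(r)=\prod_{j<d}(1+r\sqrt{p_j}),$$
where $j\ge1$, and $\delta=0$ if $d=1$. Both $\delta$ and $\|\cdot\|_*$ are subadditive, and $\|\mathbf z\|_*\ge1$ for $\mathbf z\ne\mathbf 0$.

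If $|t|\le r^2$, the number of integers within $r\sqrt{p_j}$ of $p_jt$ is between half and twice $1+r\sqrt{p_j}$. For the lower estimate when $r\sqrt{p_j}<1$, note that $0$ is such an integer. A closed ball of radius $r$ therefore has size comparable to $(1+r^2)V(r)$. In particular, doubling the radius multiplies the size by at most $C$.

For a positive integer $T$, define
$$K_i=p_i(1+S-2u_i)+\sum_{t=0}^Tk_t,\qquad k_t=p_i(u_i-S)^2S^t.$$
Since $(u_i-1)^2G=1+S-2u_i+(u_i-S)^2G$, the polynomial $K_i$ agrees with $p_i(u_i-1)^2G$ on all levels up to $T$.

**Lemma A.2.** *Convolution with $K_i$ has norm at most 20 on $\ell^2(\mathbb Z^d)$. If $\|\mathbf h\|_*\le r$, then*
$$\sum_{\|\mathbf z\|_*>4r}|K_i(\mathbf z-\mathbf h)-K_i(\mathbf z)|\le C.\tag{6}$$

*Proof.* On the unit torus, $|S|\le1$ and $p_i|u_i-1|^2\le2\operatorname{Re}(1-S)$. Hence $p_i|u_i-S|^2\le8|1-S|$. Since $|(1-S)\sum_{t\le T}S^t|\le2$, we obtain $|K_i|\le4+16$. Plancherel's theorem gives the first claim.

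For $t\ge1$, the polynomial $J_{j,t}=\sqrt{p_j}(u_j-S)S^{t-1}$ is supported on level $t$, where its coefficients are
$$\frac{z_j-tp_j}{t\sqrt{p_j}}\,G(\mathbf z).$$
We have $\operatorname{Var}\xi_j^t\le tp_j$ and $\mathbb E\,\delta(\boldsymbol\xi^t)^2\le dt$. By Cauchy–Schwarz, $\|J_{j,t}\|_1\le t^{-1/2}$ and $\sum_{\mathbf z}\delta(\mathbf z)|J_{j,t}(\mathbf z)|\le\sqrt d$. Splitting $S^t$ into two or three nearly equal powers now gives
$$\|k_t\|_1\le\frac C{t+1},\qquad \sum_{\mathbf z}\delta(\mathbf z)|k_t(\mathbf z)|\le\frac C{\sqrt{t+1}},\qquad \|(u_j-u_d)k_t\|_1\le\frac{C}{\sqrt{p_j}\,(t+1)^{3/2}}.\tag{7}$$
The second estimate uses subadditivity of $\delta$. The third uses $u_j-u_d=(u_j-S)-(u_d-S)$ and $p_d\ge p_j$.

In (6) we may assume $r\ge1$, since otherwise $\mathbf h=\mathbf 0$. Write $K_i=K'+K''$, where $K''=\sum_{r^2<t\le T}k_t$.

The polynomial $K'$ has degree at most $3r^2$. So any point of its support with $\|\mathbf z\|_*>3r$ has $\delta(\mathbf z)>3r$. By (7), its contribution to (6) is at most
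$$8+\frac Cr\sum_{t\le r^2}(t+1)^{-1/2}\le C.$$

The contribution of $K''$ is at most $\|(\mathbf u^{\mathbf h}-1)K''\|_1$. This norm is unchanged when $\mathbf h$ is negated, so assume $s=t(\mathbf h)\in[0,r^2]$. The product $(S^s-1)K''$ telescopes to at most $2s$ terms $\pm k_t$ with $t>r^2$. Its norm is therefore at most $C$.

It remains to bound $(\mathbf u^{\mathbf h}-S^s)K''$. We have $S^s=\mathbb E\,\mathbf u^{\boldsymbol\xi^s}$ and
$$\mathbf h-\boldsymbol\xi^s=\sum_{j<d}(h_j-\xi_j^s)(\mathbf e_j-\mathbf e_d),\qquad \mathbb E|h_j-\xi_j^s|\le2r\sqrt{p_j}\quad(j<d).$$
Moving from $\boldsymbol\xi^s$ to $\mathbf h$ one step at a time, (7) gives $\|(\mathbf u^{\mathbf h}-S^s)k_t\|_1\le Cr(t+1)^{-3/2}$. The sum over $t>r^2$ is at most $C$. □

**Lemma A.3.** *For every nonnegative polynomial $F$ and every $\lambda>0$, at most $C\|F\|_1/\lambda$ coefficients of $K_iF$ have absolute value at least $\lambda$.*

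*Proof.* This is the Calderón–Zygmund argument. Let $E=\{\mathbf z:F(\mathbf z)>\lambda\}$. Around each point of $E$, take the largest radius in $\{\frac13,1,3,9,\dots\}$ for which the average of $F$ over the ball exceeds $\lambda$. Greedy selection by decreasing radius gives disjoint balls $B_k$ whose threefold enlargements cover $E$. They satisfy $\sum_k|B_k|\le\|F\|_1/\lambda$.

Partition $E$ into sets $E_k\subseteq3B_k$, and let $\alpha_k=\sum_{E_k}F$. Maximality of the radii gives $\alpha_k\le\lambda|3B_k|\le C\lambda|B_k|$. Put
$$\beta_k=F\mathbf 1_{E_k}-\frac{\alpha_k}{|B_k|}\mathbf 1_{B_k},\qquad \gamma=F-\sum_k\beta_k.$$
Then $0\le\gamma\le C\lambda$ and $\|\gamma\|_1=\|F\|_1$. Hence $\|K_i\gamma\|_2^2\le C\lambda\|F\|_1$, and $|K_i\gamma|\ge\lambda/2$ at no more than $C\|F\|_1/\lambda$ points.

Each $\beta_k$ has sum zero and is supported in $3B_k$. By (6), the $\ell^1$ norm of $K_i\beta_k$ outside $12B_k$ is at most $C\alpha_k$. So outside $\bigcup_k12B_k$, we have $|\sum_kK_i\beta_k|\ge\lambda/2$ at no more than $C\|F\|_1/\lambda$ points. The union itself has at most $C\|F\|_1/\lambda$ points. □

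*Proof of Theorem 4.1.* Let $1\le T<n$, and let $F_i$ be the part of $nM_i^1$ on levels up to $T$. By nonnegativity and Lemma A.1, $\|F_i\|_1\le3T^2/n$. Multiplying (4) by $G$ gives
$$G-nQ=\sum_{i=1}^dK_iF_i\qquad\text{on levels up to }T.\tag{8}$$

We first find many points where $G$ is large. Put $V=V(\sqrt T)$, and fix a level $t\in[T/2,T]$. With probability at least $1/2$, we have $\delta(\boldsymbol\xi^t)\le\sqrt{2dT}$. At most $C_1V$ points of the level satisfy this inequality. So the points with $G(\mathbf z)\ge\lambda:=1/(4C_1V)$ carry probability at least $1/4$.

Let $\pi_\mu$ be the Poisson law with mean $\mu$. Stirling's formula gives $\pi_\mu(k)\le C/(1+\sqrt\mu)$ and $\pi_t(t)\ge c/\sqrt t$. Since $p_d\ge1/d$,
$$G(\mathbf z)=\frac{\prod_{j=1}^d\pi_{tp_j}(z_j)}{\pi_t(t)}\le\frac CV.$$
Each of these levels therefore has at least $cV$ points with $G\ge\lambda$. In total there are at least $c_1TV$ such points.

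If $Q$ vanishes at one of them, then (8) gives $|K_iF_i|\ge\lambda/d$ there for some $i$. By Lemma A.3, this happens at no more than $C_2VT^2/n$ points.

Take $T=\lfloor\epsilon n\rfloor$ with $\epsilon=\min\{1/2,\,c_1/(2C_2)\}$. If $T\ge1$, the number of points where $Q\ne0$ is at least
$$\frac{c_1}2TV\ge c\,n\prod_{j<d}\sqrt{x_j}\ge c'\sqrt{N\,x_1\cdots x_d},$$
where we used $N\le2n$ and $x_d\le n$. If $T=0$, all counts are bounded in terms of $m$, and it suffices to decrease $c_m$. □

### A.3 PROOFS FOR THE TRUNCATED VALUE

Let $\mathbf x=(1,a,b)$ with $a\le b$, and keep the labels $0,1,2$. Constants in this subsection are absolute. Put
$$n=a+b,\qquad \rho=a/b,\qquad y(\mathbf z)=z_1-\rho z_2,$$
$$X=u_1-1,\qquad Y=1-u_2,\qquad Z=u_1-u_2.$$
Polynomials act on functions on $\mathbb Z^2$ by $(u_i\Phi)(\mathbf z)=\Phi(\mathbf z-\mathbf e_i)$. A dot denotes a pointwise product.

#### A.3.1 THE POTENTIAL

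For $l\in\{0,1\}$, let $w_X^l,w_Y^l,w_Z^l$ be the coefficients of $u_0^l$ in $M_1,M_2,M_{12}$. We call these six polynomials and $Q$ the *weights*. By (1) and (5),
$$\begin{aligned}
&w_X^0+u_1w_X^1=Q=w_Y^0+u_2w_Y^1, &&Xw_X^l+Yw_Y^l=Zw_Z^l,\\
&aXw_X^1-bYw_Y^1+Q=u_1^au_2^b,\qquad &&aXw_X^0-bYw_Y^0-Q=-1.
\end{aligned}\tag{9}$$
Conversely, nonnegative weights satisfying (9) define a fair method. Indeed, (5) gives $P_0-P_i=(u_0-u_i)(M_i^0+M_i^1)$, which supplies the remaining conditions in (1).

Define
$$(q_X,q_Y,q_Z)=\Big(\frac aN,\frac{a+1}N,\frac an\Big),\qquad(\kappa_X,\kappa_Y,\kappa_Z)=\Big(\frac Na,\frac Nb,\frac{Nn}{ab}\Big).$$
For $W\in\{X,Y,Z\}$, put $D_W=XYZ/W$ and
$$L_W^1=q_Wu_1+(1-q_W)u_2-1,\qquad L_W^0=(1-q_W)u_1+q_Wu_2-u_1u_2.$$

We work in the ring $\mathbb R[[u_1^{-1},u_2]][u_1]$, which contains
$$X^{-1}=\sum_{k\ge1}u_1^{-k},\qquad Y^{-1}=\sum_{k\ge0}u_2^k,\qquad Z^{-1}=u_1^{-1}\sum_{k\ge0}(u_2/u_1)^k.\tag{10}$$
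These series are nonnegative and supported in $\{y\le0\}$. Multiplication by them preserves nonnegativity on any half-plane $\{y\ge y_0\}$.

**Lemma A.4.** *For every $\Psi$ in this ring, the expressions*
$$Q=XYZ^2\Psi,\qquad w_W^l=\kappa_WD_WL_W^l\Psi\tag{11}$$
*solve (9) with the right sides $u_1^au_2^b$ and $-1$ replaced by zero. If $\Psi=(XYZ^2)^{-1}Q$, where $Q$ is the weight of DAS, then (11) gives all the weights of DAS on $\{y>2\}$.*

*Proof.* The first claim follows from the identities
$$L_X^0+u_1L_X^1=q_XXZ,\qquad L_Y^0+u_2L_Y^1=(1-q_Y)YZ,$$
$$\kappa_XL_X^l+\kappa_YL_Y^l=\kappa_ZL_Z^l,\qquad N(L_X^l-L_Y^l)=(-1)^lZ.$$

For the second, subtract (11) from the weights of DAS. The differences $h_W^l$ solve (9) with $Q=0$. Elimination gives
$$aXZh_X^1=1-u_1^au_2^{b+1},\qquad bYZh_Y^1=1-u_1^{a+1}u_2^b,$$
together with $h_X^0=-u_1h_X^1$, $h_Y^0=-u_2h_Y^1$, and $Zh_Z^l=Xh_X^l+Yh_Y^l$. By (10), all the differences vanish on $\{y>2\}$. □

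From now on, $Q$, $w_W^l$, and $\Psi$ refer to DAS.

#### A.3.2 THE CUTOFF

Fix a $C^4$ function $\chi_0$ that equals 1 on $(-\infty,1]$, is positive on $(-\infty,2)$, and equals $\max(2-s,0)^5$ for $s\ge3/2$. Fix $\Lambda\ge3$ such that
$$(\Lambda-\partial_s)^k\chi_0\ge0\qquad(0\le k\le4).\tag{12}$$
Such a $\Lambda$ exists. For $s\ge3/2$, every term of the binomial expansion is nonnegative. Elsewhere, $\Lambda^k\chi_0$ dominates when $\Lambda$ is large.

For a large constant $C_0$, set
$$R=C_0\sqrt a,\qquad \eta=\frac\Lambda R,\qquad \varepsilon=\frac{\eta a}R=\frac\Lambda{C_0^2},\qquad \chi=\chi_0(y/R),\qquad \Omega=\{y\ge R/2\}.$$
We may assume $R\le a$, since otherwise DAS already has the required support. Then $3/a\le\eta\le\varepsilon\le1$.

Call a function $\Phi$ *admissible* on a set if the following inequalities hold there:

- $D\Phi\ge0$ for every subproduct $D$ of $XYZ^2$.
- $DL_W^l\Phi\ge0$ for all $W,l$ and every subproduct $D$ of $D_W$.

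The empty subproduct is included in both cases.

**Lemma A.5.** *If $\Phi$ and $\Gamma$ are admissible on $\Omega$, then $D_WL_W^l(\Phi\cdot\Gamma)\ge0$ on $\{y\ge R/2+3\}$ for all $W,l$.*

*Proof.* Write $L=L_W^l=U-\sigma$, where $U$ is a weighted average of $u_1,u_2$ and $\sigma\in\{1,u_1u_2\}$. Then
$$L(\Phi\cdot\Gamma)=L\Phi\cdot U\Gamma+\sigma\Phi\cdot L\Gamma+q_W(1-q_W)\,Z\Phi\cdot Z\Gamma.\tag{13}$$
Each of $X,Y,Z$ is a difference $\sigma_1-\sigma_2$ of shifts, and
$$(\sigma_1-\sigma_2)(\Phi\cdot\Gamma)=(\sigma_1-\sigma_2)\Phi\cdot\sigma_1\Gamma+\sigma_2\Phi\cdot(\sigma_1-\sigma_2)\Gamma.$$
Apply this rule to (13) for both factors of $D_W$. The result is a nonnegative combination of products of shifted expressions from the definition of admissibility. The shifts lower $y$ by at most 3. □

We will use the following description of $L_W^l$ on functions of $y$. Up to a shift, it acts as
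$$\Gamma(y)\mapsto\mathbb E\,\Gamma(y+\xi)-\Gamma(y).$$
For $l=1$, the variable $\xi$ equals $-1$ with probability $q_W$ and $\rho$ otherwise. For $l=0$ its sign is reversed. In all six cases,
$$|\xi|\le1,\qquad|\mathbb E\xi|\le1/N,\qquad a/N\le\mathbb E\xi^2\le3\rho.\tag{14}$$

**Lemma A.6.** *The function $e^{-2\eta y}\cdot\chi$ is admissible everywhere.*

*Proof.* Let $\mathcal C_k$ consist of the functions $e^{-\eta y}\varphi(y)$ with $(-1)^j\varphi^{(j)}\ge0$ for $0\le j\le k$. By (12), our function lies in $\mathcal C_4$.

Each of $X,Y,Z$ acts as $\Gamma(y+\alpha)-\Gamma(y+\beta)$ for some $\alpha<\beta$. It replaces $\varphi$ by
$$e^{-\eta\beta}\big(\varphi(y+\alpha)-\varphi(y+\beta)\big)+(e^{-\eta\alpha}-e^{-\eta\beta})\varphi(y+\alpha),$$
and so maps $\mathcal C_k$ into $\mathcal C_{k-1}$. It remains to show that $L_W^l\Gamma\ge0$ for $\Gamma=e^{-\eta y}\varphi\in\mathcal C_2$.

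The inequality $e^{-s}\ge1-s+s^2/3$ for $|s|\le1$, together with (14) and $\eta\ge3/a$, gives $\mathbb Ee^{-\eta\xi}\ge1$. This expectation is convex in $\eta$ and equals 1 at zero. Its derivative at $\eta$ is therefore nonnegative, that is, $\mathbb E\,\xi e^{-\eta\xi}\le0$. Convexity of $\varphi$ now gives
$$e^{\eta y}\big(\mathbb E\,\Gamma(y+\xi)-\Gamma(y)\big)\ge\varphi(y)(\mathbb Ee^{-\eta\xi}-1)+\varphi'(y)\,\mathbb E\,\xi e^{-\eta\xi}\ge0.\qquad\square$$

For a weight $w$ of DAS, let $\|\Phi\|_w$ be the least $C$ such that $|\Phi|\le Cw$ on $\Omega$. Put $\ell_X=\ell_Z=a/R$ and $\ell_Y=b/R$.

**Lemma A.7.** *If $C_0$ is large, then for each weight $w$ the operators $X^{-1}$, $Z^{-1}$, $u_2Z^{-1}$, and $u_1u_2Z^{-1}$ have norm $O(a/R)$ with respect to $\|\cdot\|_w$, and $Y^{-1}$ has norm $O(b/R)$. Moreover,*
$$\|W^{-1}Q\|_{w_W^l}=O(\ell_W).\tag{15}$$

*Proof.* Put $t=z_1+z_2$. By (2), each weight has the form
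$$w(\mathbf z)=\binom{a'}{z_1}\binom{b'}{z_2}\int_0^1\tau^{t+k}(1-\tau)^{a'+b'+k'-t}\,d\tau,$$
with $a'\in\{a-1,a\}$, $b'\in\{b-1,b\}$, and $k,k'\in\{0,1\}$.

Let $\mathbf z\in\Omega$. If $w(\mathbf z+\mathbf e_1)$ or $w(\mathbf z-\mathbf e_2)$ is positive, then so is $w(\mathbf z)$, because $y(\mathbf z)>0$. The corresponding ratios are
$$\frac{w(\mathbf z+\mathbf e_1)}{w(\mathbf z)}=\frac{(a'-z_1)(t+k+1)}{(z_1+1)(a'+b'+k'-t)},\qquad\frac{w(\mathbf z-\mathbf e_2)}{w(\mathbf z)}=\frac{z_2(a'+b'+k'-t+1)}{(b'-z_2+1)(t+k)}.$$
In both fractions, the denominator exceeds the numerator by $bz_1-az_2+O(b)\ge bR/4$. The denominators are $O(ab)$ and $O(b^2)$, respectively. So $u_1^{-1}$ and $u_2$ have norms at most $1-cR/a$ and $1-cR/b$. Summing the series (10) gives the operator bounds.

Next, $Xw_X^l$ and $Yw_Y^l$ are the coefficients of $u_0^l$ in $P_1$ and $-P_2$. We apply (3) with $s=t+l$. Its integral is at least $\int_0^1\tau^t(1-\tau)^{n-t}d\tau$, which is the integral in $Q(\mathbf z)$. At points of $\Omega$ in the box,
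$$\frac{z_1}a-\frac sN=\frac{by+z_1-al}{aN}\ge\frac{y-1}{3a},\qquad\frac sN-\frac{z_2}b=\frac{by+bl-z_2}{bN}\ge\frac{y-1}{3b}.$$
Thus $Q\le C\ell_WWw_W^l$ on $\Omega$ for $W=X,Y$. The same holds for $Z$, since $Zw_Z^l=Xw_X^l+Yw_Y^l$. Multiplying by $W^{-1}$ proves (15). □

**Lemma A.8.** *If $C_0$ is large, then $e^{2\eta y}\cdot\Psi$ is admissible on $\Omega$.*

*Proof.* Let $\lambda_1=e^{-2\eta}$ and $\lambda_2=e^{2\rho\eta}$. For a polynomial $D$, put $\widetilde D=D(\lambda_1u_1,\lambda_2u_2)$. Then $D(e^{2\eta y}\cdot\Psi)=e^{2\eta y}\cdot\widetilde D\Psi$. We have
$$\frac{\widetilde X}X=\lambda_1-(1-\lambda_1)X^{-1},\qquad\frac{\widetilde Y}Y=\lambda_2-(\lambda_2-1)Y^{-1},\qquad\frac{\widetilde Z}Z=\lambda_1-(\lambda_2-\lambda_1)u_2Z^{-1}.$$
By Lemma A.7, each differs from the identity by an operator of norm $O(\varepsilon)$, for every weight. In particular,
$$\|\widetilde X\widetilde Y\widetilde Z^2\Psi-Q\|_Q=O(\varepsilon).\tag{16}$$

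Fix $W,l$, and write $L=L_W^l$ and $w=w_W^l$. Applying (13) with $\Gamma=e^{2\eta y}$ gives $\widetilde L=c_1L+c_2Z+c_3\sigma$, where
$$c_1=1+O(\eta),\qquad c_2=O(\rho\eta),\qquad c_3=O(\eta/N+\rho\eta^2)=O(\rho\eta^2).$$
Here we used $q_W\le2\rho$, (14), and $1/N\le\rho\eta$. By Lemma A.4, on $\Omega$,
$$\kappa_WD_W\widetilde L\Psi=c_1w+\kappa_W(c_2+c_3\sigma Z^{-1})W^{-1}Q.$$
For each $W$ we have $\rho\kappa_W\ell_W=O(a/R)$. Lemma A.7 therefore shows that the right side is within $O(\varepsilon)$ of $w$ in $\|\cdot\|_w$. Multiplying by $\widetilde D_W/D_W$ gives
$$\|\kappa_W\widetilde D_W\widetilde L\Psi-w\|_w=O(\varepsilon).\tag{17}$$

For large $C_0$, the bounds in (16) and (17) are below 1. This proves the admissibility inequalities for the full products. Multiplying by the series (10) gives those for the subproducts. □

*Proof of Theorem 4.2.* By (10), $\Psi$ is supported in $\{z_1\le a-3,\ z_2\ge0\}$. Hence $(1-\chi)\cdot\Psi$ is a polynomial supported in $[0,a-3]\times[0,b-3]$. Substitute it for $\Psi$ in (11), and subtract the result from the weights of DAS. By Lemma A.4, the new weights $\widehat Q,\widehat w_W^l$ satisfy (9).

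On $\{y\le R-3\}$, the weights are unchanged. On $\{y\ge R/2+3\}$,
$$\widehat w_W^l=\kappa_WD_WL_W^l(\chi\cdot\Psi),\qquad \chi\cdot\Psi=(e^{2\eta y}\cdot\Psi)\cdot(e^{-2\eta y}\cdot\chi).$$
These values are nonnegative by Lemmas A.5, A.6, and A.8. The two regions cover the plane, and $\widehat Q\ge0$ by (9). We obtain a fair method whose weights vanish on $\{y\ge2R+3\}$.

For the other tail, use the reflection $P_i\mapsto-\mathbf u^{\mathbf x}P_i(\mathbf u^{-1})$ in all three variables. It preserves (1) and fixes DAS. On the indices of the weights, it sends $y$ to $-y+O(1)$. Our correction to DAS and its reflection therefore have disjoint supports.

Applying both corrections gives a fair method supported in $\{|y|\le2R+O(1)\}$. This strip contains $O(b\sqrt a)$ points of $[\mathbf 0,\mathbf x]$. Theorem 4.1 gives the matching lower bound. □

### A.4 PROOFS FOR SEVERAL RARE EVENTS

We return to the labels $1,\dots,m$. For $0\le k<m$, let $E_{ik}$ be the $k$th elementary symmetric polynomial in the variables other than $u_i$. Put
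$$H_k=\sum_ix_i(u_i-1)E_{ik}.$$
We will use the identity
$$\sum_kE_{ik}(-u_l)^{m-1-k}=\prod_{j\ne i}(u_j-u_l).\tag{18}$$
Its right side is zero exactly when $l\ne i$. In particular, the matrix $(E_{ik})$ is invertible over the rational functions.

**Lemma A.9.** *Regarded as multilinear forms on $(\mathbb P^1_{\mathbb C})^m$, the polynomials $H_0,\dots,H_{m-1}$ have no common zero other than $u_1=\dots=u_m=1$.*

*Proof.* Write $u_i=[\alpha_i:\beta_i]$. After homogenization,
$$\sum_kH_ks^k=\prod_j(\beta_j+s\alpha_j)\,\sum_ix_i\frac{\alpha_i-\beta_i}{\beta_i+s\alpha_i}.$$
For distinct points $[\alpha:\beta]\ne[1:1]$, the functions $(\alpha-\beta)/(\beta+s\alpha)$ are linearly independent, since they have distinct poles apart from at most one nonzero constant. Group equal points in the last sum. As all $x_i$ are positive, the sum vanishes identically only if every point is $[1:1]$. □

*Proof of Theorem 5.1.* Let $M_i$ now denote the difference of the corresponding polynomials of two fair methods. By Lemma 3.4, it is supported in $[\mathbf 0,\mathbf x-\mathbf e_i]$. Also, $M_i=M_l$ when $u_i=u_l$, and $\sum_ix_i(u_i-1)M_i=0$. Define
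$$W_k=\sum_l\frac{(-u_l)^{m-1-k}M_l}{\prod_{j\ne l}(u_j-u_l)}.$$
The simple poles along $u_i=u_l$ cancel, so $W_k$ is a polynomial. Each summand has degree at most $x_j-1$ as a rational function of $u_j$. Hence $\deg_{u_j}W_k\le j-1$ for $j<m$. By (18),
$$M_i=\sum_kW_kE_{ik},\qquad\text{and so}\qquad\sum_kW_kH_k=0.\tag{19}$$

Fix a complex value $u_m\ne1$. By Lemma A.9, the $H_k$ are then sections of $\mathcal O(1,\dots,1)$ on $(\mathbb P^1)^{m-1}$ with no common zero. Their Koszul complex is therefore an exact sequence of sheaves. Twisting it by $\mathcal O(1,2,\dots,m-1)$ gives
$$0\to\mathcal K_m\to\dots\to\mathcal K_1\to\mathcal K_0\to0,\qquad\mathcal K_h=\mathcal O(1-h,2-h,\dots,m-1-h)^{\oplus\binom mh}.$$

For $2\le h\le m$, the degree in factor $h-1$ is $-1$. All cohomology groups of $\mathcal O_{\mathbb P^1}(-1)$ vanish. By the Künneth formula, so do those of $\mathcal K_h$. The kernel of $\mathcal K_1\to\mathcal K_0$ is resolved by $\mathcal K_m,\dots,\mathcal K_2$. The long exact cohomology sequences thus show that it has no nonzero global section.

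By (19) and the degree bounds, $(W_0,\dots,W_{m-1})$ is a global section of this kernel. So it vanishes for every $u_m\ne1$, and hence identically. The two methods coincide, and Lemma 3.5 identifies them with DAS.

Finally, $x_1=1$. For $0<s<N$, the factor $z_1-s/N$ in (3) is nonzero. Thus every point of $[\mathbf 0,\mathbf x]$ other than $\mathbf 0$ and $\mathbf x$ lies in the support. Those two points lie in it by completeness. □

*Proof of Proposition 5.2.* Let $x_1=\dots=x_r=1$. Each $H_k$ is symmetric and multilinear in $u_1,\dots,u_r$. It is therefore a combination of their $r+1$ elementary symmetric polynomials, with coefficients multilinear in the other variables.

Seek polynomials $W_k$ in those other variables with $\sum_kW_kH_k=0$. This is a system of $r+1$ homogeneous linear equations in $m\ge r+2$ unknowns. By Cramer's rule, it has a nonzero solution whose entries are zero or signed minors of order at most $r+1$. These have degree at most $r+1$ in each variable.

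Put $\Delta_i=(u_i-1)\sum_kW_kE_{ik}$. These polynomials are supported in $[\mathbf 0,\mathbf x]$, and they are not all zero, by (18). They satisfy $\sum_ix_i\Delta_i=0$. Moreover, $u_i-1$ divides $\Delta_i$, and $u_i-u_j$ divides $\Delta_i-\Delta_j$. The quotients are supported in $[\mathbf 0,\mathbf x-\mathbf e_i]$ and $[\mathbf 0,\mathbf x-\mathbf e_i-\mathbf e_j]$, where the polynomials (2) have strictly positive coefficients. By Lemma 3.4, adding any sufficiently small multiple of $(\Delta_i)$ to DAS gives a fair method. □
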